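# OPTIMAL SUBSPACE DETECTION FROM UNIVERSAL COMPRESSIVE MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how reliably m linear measurements can reveal whether a vector in $\mathbb R^n$ belongs to an r-dimensional subspace that is disclosed only after the measurements are taken. The measurements may be chosen adaptively. When noise enters before compression, we find the exact minimax trade-off between false alarms and missed detections for all $r<m<n$. When the sensor adds noise as well, we find the optimal error exponent in the compressive regime, and the detection threshold with its sharp constant. Both are attained by a non-adaptive design that spreads its energy evenly over a suitable number of random directions. With sensor noise alone, large r and $m\ge2r$, the best number for a fixed error level is $2r$, and not knowing the subspace in advance multiplies the required energy by order $\sqrt r$. The lower bounds use a reduction showing that adaptivity is worth at most one dimension of the subspace, and a spectral inequality for random compressions.

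*Index Terms*— subspace detection, compressed sensing, adaptive sensing, minimax testing

## 1. INTRODUCTION

Let S be an r-dimensional subspace of $\mathbb R^n$, and let $\mathbf x_\perp$ be the projection of an unknown vector $\mathbf x$ onto $S^\perp$. From $m<n$ noisy linear measurements, we wish to decide between
$$\mathcal H_0:\ \mathbf x_\perp=\mathbf 0\qquad\text{vs.}\qquad\mathcal H_1:\ \|\mathbf x_\perp\|\ge M. \tag{1}$$
The measurements must be *universal*: the test may use S, but the sensor may not. With full observations this is a classical matched subspace problem [2]. The case of missing coordinates is treated in [3].

Azizyan and Singh [1] analyzed (1) for a Gaussian measurement matrix, with noise of variance $\sigma^2$ added before compression. Their main theorem gives error probability $e^{-\Omega(m-r)}$ when $m\gtrsim r\log m$ and $M^2\gtrsim\sigma^2(1-r/m)n$. For the same matrix, they bound the error of every test from below by $\frac14\exp[-M^2m/(2\sigma^2n)]$. These results do not determine the error exponent or the energy needed for a fixed error level. They also do not exclude better designs.

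The closest lower bound for arbitrary adaptive designs is due to Arias-Castro [4]. For $S=\{\mathbf 0\}$ and unit-variance noise added after compression, the detection threshold is $M^2\asymp n/m$. Applied within $S^\perp$, this gives a lower bound for (1), which we show is too small by order $\sqrt r$. The relation between the two kinds of noise is discussed in [5], and designs that use knowledge of the subspace are studied in [6].

Some exact results are known for neighboring problems. The loss of signal energy under random compression follows a beta law [7, 8]. Epperly and Webber [9] prove that random orthonormal embeddings are minimax among oblivious embeddings for sketch-and-solve least squares. Liu and Qu [10] study the minimax risk of certifying low-rank approximations from adaptive queries.

In this paper we optimize over the design and the test together. In the model of [1] we obtain the exact minimax error for every sample size and signal strength. We then allow both kinds of noise. The sensor can now trade the number of directions against their accuracy, weight them unequally, and react to what it has seen. We show that one explicit quantity governs the best achievable error, from constant to exponentially small levels.

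## 2. MEASUREMENT MODEL AND TEST STATISTIC

Let $1\le r<m<n$, and put $N=n-r$ and $K=m-r$. We observe
$$y_i=\langle\mathbf a_i,\mathbf x+\mathbf w\rangle+\tau\xi_i,\qquad\|\mathbf a_i\|\le1,\qquad i=1,\dots,m. \tag{2}$$
Here $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_m)$ are independent, and $\sigma,\tau\ge0$ are known and not both zero. The case $\tau=0$ is the noise model of [1], and $\sigma=0$ is that of [4].

A *procedure* consists of a random seed $\omega$, measurable rules $\mathbf a_i=\mathbf a_i(\omega,y_1,\dots,y_{i-1})$, and a rejection probability $\psi(\omega,\mathbf y,S)$. It is *non-adaptive* if the $\mathbf a_i$ depend only on $\omega$. Its false alarm level and missed detection rate are
$$\alpha=\sup_{S,\ \mathbf x\in S}\mathbb E\psi,\qquad\beta_M=\sup_{S,\ \|\mathbf x_\perp\|\ge M}\mathbb E(1-\psi).$$
For $M>0$, the minimax risk is $R^*(M)=\inf\max(\alpha,\beta_M)$, where the infimum is over all procedures.

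We use the following non-adaptive design, indexed by $k\in\{1,\dots,K\}$. Let $d=r+k$, and let $\mathbf B\in\mathbb R^{d\times n}$ be uniformly distributed among matrices with orthonormal rows. Let $\mathbf F\in\mathbb R^{m\times d}$ have unit rows and satisfy $\mathbf F^T\mathbf F=(m/d)\mathbf I$. Such a matrix exists whenever $m\ge d$ [11]. We measure with the rows of $\mathbf{FB}$. Then
$$\bar{\mathbf y}=\tfrac dm\mathbf F^T\mathbf y\sim\mathcal N(\mathbf{Bx},s(k)\mathbf I_d),\qquad s(k)=\sigma^2+\tau^2\frac{r+k}{m}.$$
Let $\mathbf U$ be an orthonormal basis of S, and let $\mathbf P_{\mathbf{BU}}$ project onto the range of $\mathbf{BU}$. We reject $\mathcal H_0$ when
$$T_k=\|(\mathbf I-\mathbf P_{\mathbf{BU}})\bar{\mathbf y}\|^2>\eta. \tag{3}$$
For $\tau=0$ and $k=K$, this is the statistic of [1].

## 3. MAIN RESULTS

We begin with the law of the statistic, which is a real-valued form of the beta law in [7, 8]. Let $\mathsf b_k\sim\mathrm{Beta}(k/2,(N-k)/2)$, and let $\chi^2_k(\lambda)$ denote a chi-square variable with noncentrality $\lambda$.

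**Proposition 1.** *$T_k/s(k)$ has the mixture law $\chi_k^2\big(\mathsf b_k\|\mathbf x_\perp\|^2/s(k)\big)$.*

For $\rho>0$, define
$$J(\rho)=\tfrac12(u-1-\log u),\qquad u=\frac{\log(1+\rho)}{\rho}.$$
This is the Chernoff information [12] between $\mathcal N(0,1)$ and $\mathcal N(0,1+\rho)$. It satisfies $J(\rho)\sim\rho^2/16$ as $\rho\to0$ and $J(\rho)\sim\frac12\log\rho$ as $\rho\to\infty$. Put
$$\rho(k)=\frac{M^2}{N\,s(k)},\qquad\Gamma=\max_{k\in\{1,\dots,K\}}k\,J(\rho(k)). \tag{4}$$

**Theorem 1.** *Let $1\le k\le K$, $\rho=\rho(k)$ and $\eta=k\,s(k)(1+\rho^{-1})\log(1+\rho)$. The test (3) satisfies $\max(\alpha,\beta_M)\le e^{-kJ(\rho)}$. Hence $R^*(M)\le e^{-\Gamma}$.*

For $\tau=0$ the bound reads
$$R^*(M)\le\exp\Big[-(m-r)\,J\Big(\frac{M^2}{(n-r)\sigma^2}\Big)\Big].$$
It needs neither the condition on m nor the condition on M in [1, Theorem 2]. In this model the optimum can also be identified exactly.

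**Theorem 2.** *Let $\tau=0$ and $\alpha_0\in(0,1)$, and let $c$ be the $(1-\alpha_0)$-quantile of $\chi^2_K$. Among all procedures with $\alpha\le\alpha_0$, adaptive or not,*
$$\min\beta_M=\mathbb P\big(\chi^2_K(\mathsf b_KM^2/\sigma^2)\le c\big).$$
*The test $T_K>\sigma^2c$ attains the minimum for all M simultaneously.*

When $\tau>0$, repeating a measurement is useful, and symmetry no longer reduces all designs to a single one. The next theorem controls the benefit of adaptivity. In its conclusion, subspace dimension zero and $m=n-1$ are allowed.

**Theorem 3.** *Let $\tau>0$, and consider any procedure in dimensions $(n,r)$ with errors $\alpha$ and $\beta_M$. There are non-adaptive procedures $\psi_L$, $L\in\mathbb N$, in dimensions $(n-1,r-1)$, with the same $m,\sigma,\tau$, such that for every vector $\mathbf x'$ and subspace $S'$,*
$$\limsup_{L\to\infty}\mathbb E\psi_L\le\alpha\ \text{ if }\mathbf x'\in S',\qquad\limsup_{L\to\infty}\mathbb E(1-\psi_L)\le\beta_M\ \text{ if }\operatorname{dist}(\mathbf x',S')>M.$$

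Our main theorem shows that $\Gamma$ determines the minimax risk under both kinds of noise. Let $\bar\Phi$ be the standard normal upper tail. Let $\kappa=r+m\sigma^2/\tau^2$, with $\kappa=\infty$ when $\tau=0$.

**Theorem 4.** *Consider any sequence of parameters $(n,m,r,\sigma,\tau,M)$ with $K\to\infty$.*

*(a) If $\Gamma\to\infty$ and $\min(K,\Gamma)=o(N)$, then*
$$R^*(M)=\exp[-(1+o(1))\Gamma].$$

*(b) If $\Gamma\to\gamma<\infty$ and $\kappa\to\infty$, then*
$$R^*(M)\to\bar\Phi(\sqrt{2\gamma}).$$

The side condition in (a) holds whenever $m=o(n)$. The one in (b) holds whenever $\tau=0$ or $r\to\infty$. Except in the trivial case $\gamma=0$, the proof shows that the test of Theorem 1 attains these limits when k maximizes (4).

**Corollary 1.** *Fix $\delta\in(0,1/2)$ and let $M_\delta=\inf\{M:R^*(M)\le\delta\}$. If $K\to\infty$ and $\kappa\to\infty$, then*
$$M_\delta^2\sim2\sqrt2\,\bar\Phi^{-1}(\delta)\,(n-r)\min_{1\le k\le K}\frac{s(k)}{\sqrt k}.$$
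*In particular,*
$$M_\delta^2\sim\begin{cases}2\sqrt2\,\bar\Phi^{-1}(\delta)\,\sigma^2(n-r)/\sqrt{m-r},&\tau=0,\\[2pt]4\sqrt2\,\bar\Phi^{-1}(\delta)\,\tau^2(n-r)\sqrt r/m,&\sigma=0,\ m\ge2r.\end{cases}$$

In the second case the minimum is at $k=r$, so the sensor uses $2r$ directions however large m is. A sensor that knew S could work inside $S^\perp$ and would need energy of order only $\tau^2(n-r)/m$ [4]. Universality therefore costs a factor of order $\sqrt r$.

## 4. NUMERICAL EXAMPLES

The following values come from the formulas above, not from simulation.

First take $\tau=0$, $r\ll m\ll n$ and $\rho=M^2/(n\sigma^2)$. The lower bound of [1] permits an error exponent of up to $\rho/2$ per measurement. The true value is $J(\rho)$.

| $\rho$ | 0.1 | 1 | 4 | 100 |
|---|---|---|---|---|
| $\rho/2$ | 0.05 | 0.5 | 2 | 50 |
| $J(\rho)$ | 0.00057 | 0.030 | 0.156 | 1.06 |

Next take $\sigma=0$, $\tau=1$, $r=100$, $m=10^4$ and $\delta=0.05$. The leading term in Corollary 1 is $0.0093\,N$, obtained with 200 directions. With m orthonormal directions, the corresponding expression is $0.047\,N$, about five times as large.

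## 5. CONCLUSION

For noise added before compression, the residual test with random orthonormal measurements is exactly minimax among all adaptive universal procedures. With sensor noise it remains asymptotically optimal, with sharp constants, once the number of directions is chosen by (4). For $\tau>0$, sharp results remain open when K is bounded, when $\kappa$ and $\Gamma$ are both bounded, and when K and $\Gamma$ are both at least of order N.

## 6. PROOFS

For $t\in[0,1]$, let
$$f_t(\rho)=\tfrac12\big[\log(1+t\rho)-t\log(1+\rho)\big],\qquad f_t'(\rho)=\frac{t(1-t)\rho}{2(1+t\rho)(1+\rho)}.$$
If $p_0,p_1$ are the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+\rho)$, then $\int p_0^tp_1^{1-t}=e^{-f_t(\rho)}$. Also $J=\max_tf_t$. The function $f_t$ is nondecreasing, and $f_t'(\rho)/\rho$ is nonincreasing. Together with $J\ge f_{1/2}$, this gives, for $\lambda\ge1$,
$$J(\lambda\rho)\le\lambda^2J(\rho),\qquad\tfrac14\log(1+\rho)-\tfrac12\log2\le J(\rho)\le\tfrac12\log(1+\rho). \tag{5}$$
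We also use the fact that shifting a standard Gaussian vector by $\mathbf u$ changes its law by at most $\|\mathbf u\|$ in total variation.

**Proof of Proposition 1.** Almost surely $\mathbf{BU}$ has rank r. Then $\mathbf B^T(\mathbf I-\mathbf P_{\mathbf{BU}})\mathbf B$ projects onto the k-dimensional space $W=\operatorname{row}(\mathbf B)\cap S^\perp$. Given $\mathbf B$, we have $T_k/s(k)\sim\chi^2_k(\|\mathbf P_W\mathbf x_\perp\|^2/s(k))$. The law of W is invariant under rotations of $S^\perp$, so $\|\mathbf P_W\mathbf x_\perp\|^2\sim\mathsf b_k\|\mathbf x_\perp\|^2$. □

**Proof of Theorem 1.** Put $T=T_k/s(k)$. The test rejects when
$$\ell=\frac{\rho T}{2(1+\rho)}-\frac k2\log(1+\rho)>0.$$
This is the log-likelihood ratio of $(1+\rho)\chi_k^2$ against $\chi^2_k$. Under $\mathcal H_0$, therefore, $\mathbb P(\ell>0)\le\mathbb Ee^{(1-t)\ell}=e^{-kf_t(\rho)}$.

If $X\sim\chi_N^2$ is independent of $\mathsf b_k$, then $\mathsf b_kX\sim\chi^2_k$. Under $\mathcal H_1$, Proposition 1 and Jensen's inequality in X give, for $\lambda\ge0$,
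$$\mathbb Ee^{-\lambda T}\le\frac{\mathbb Ee^{-\lambda\rho N\mathsf b_k/(1+2\lambda)}}{(1+2\lambda)^{k/2}}\le\frac{\mathbb Ee^{-\lambda\rho X\mathsf b_k/(1+2\lambda)}}{(1+2\lambda)^{k/2}}=(1+2\lambda(1+\rho))^{-k/2}.$$
The right side is the Laplace transform of $(1+\rho)\chi^2_k$. Hence $\mathbb P(\ell\le0)\le\mathbb Ee^{-t\ell}\le e^{-kf_t(\rho)}$. Optimize over t. □

The lower bounds give $\mathbf x$ a large random component in S. The next lemma shows that only the residual then carries information.

**Lemma 1.** *Let $\mathbf B\in\mathbb R^{m\times n}$ have orthonormal rows. Let $\mathbf U\in\mathbb R^{n\times p}$, $p<m$, be uniformly distributed with orthonormal columns, and let $\mathbf V=\mathbf V(\mathbf U)$ be an orthonormal basis of $\operatorname{range}(\mathbf{BU})^\perp$. Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p)$ be independent of $(\mathbf U,\mathbf v,\mathbf Z)$, where $\mathbf v$ and $\mathbf Z\in\mathbb R^m$ are random vectors. As $D\to\infty$, the total variation distance between*
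$$(\mathbf U,\mathbf v,D\mathbf{BUg}+\mathbf Z)\quad\text{and}\quad(\mathbf U,\mathbf v,D\mathbf{BUg}+\mathbf{VV}^T\mathbf Z)$$
*tends to zero. For fixed dimensions, the convergence is uniform over $\mathbf B$ and over $\mathbf Z$ with a common bound on $\mathbb E\|\mathbf Z\|^2$.*

*Proof.* The case $p=0$ is trivial. Otherwise, given $(\mathbf U,\mathbf v,\mathbf Z)$, the two vectors differ by a shift of $\mathbf g$ by $(\mathbf{BU})^+\mathbf Z$. The distance is thus at most $\mathbb E\min\{1,\|\mathbf Z\|/(D\,s_{\min}(\mathbf{BU}))\}$. The least singular value $s_{\min}(\mathbf{BU})$ is almost surely positive, and its law does not depend on $\mathbf B$. □

After this replacement, any test is a randomized function of $(\mathbf U,\mathbf V^T\mathbf Z)$.

**Proof of Theorem 2.** Attainment follows from Proposition 1, since $\chi_K^2(\lambda)$ is stochastically increasing in $\lambda$.

For the converse we first remove adaptivity, by a rotation argument familiar from query lower bounds such as [13]. We may assume the $\mathbf a_i$ are orthonormal. Indeed, we can query the normalized component orthogonal to the earlier queries, or any new orthogonal direction if that component vanishes. The original responses remain computable.

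Fix a subspace $S_0$ with orthonormal basis $\mathbf U_0$, and a unit vector $\mathbf e\perp S_0$. Under hypothesis $i\in\{0,1\}$, let $\mathbf x_0=D\mathbf U_0\mathbf g+iM\mathbf e$, with $\mathbf g$ standard Gaussian. Take $(S,\mathbf x,\mathbf w)=(\mathbf QS_0,\mathbf{Qx}_0,\mathbf{Qw}_0)$, where $\mathbf Q$ is Haar orthogonal and $\mathbf w_0\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, all independent.

Condition on $(\omega,\mathbf x_0,\mathbf w_0)$. Choose an orthogonal matrix $\mathbf O_j$, measurably in $(\omega,y_1,\dots,y_{j-1})$, whose first j rows are $\mathbf a_1,\dots,\mathbf a_j$. The matrix $\mathbf O_1\mathbf Q$ is Haar.

Suppose $\mathbf O_j\mathbf Q$ is Haar. Its first j rows determine $y_1,\dots,y_j$, and hence determine $\mathbf O_{j+1}\mathbf O_j^T$. This last matrix fixes the first j coordinates. Given the first j rows of $\mathbf O_j\mathbf Q$, its remaining rows form a uniform orthonormal basis of their complement. So $\mathbf O_{j+1}\mathbf Q$ is Haar too.

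Thus $\mathbf Q'=\mathbf O_m\mathbf Q$ is Haar and independent of $(\omega,\mathbf x_0,\mathbf w_0)$. With $\mathbf B=[\mathbf I_m\ \mathbf 0]$, we have $\mathbf y=\mathbf{BQ}'(\mathbf x_0+\mathbf w_0)$ and $S=\mathbf O_m^T\mathbf Q'S_0$. The test $(\omega,\mathbf y,S')\mapsto\psi(\omega,\mathbf y,\mathbf O_m^TS')$ for the fixed design $\mathbf B$ therefore has the same average errors as the original procedure.

Apply Lemma 1 with $\mathbf U=\mathbf Q'\mathbf U_0$, $\mathbf v=M\mathbf Q'\mathbf e$ and $\mathbf Z=\mathbf B(i\mathbf v+\mathbf Q'\mathbf w_0)$. The columns of $\mathbf B^T\mathbf V$ are orthonormal and orthogonal to $\mathbf U$. Given $\mathbf U$, the residual $\mathbf V^T\mathbf Z$ is therefore $\mathcal N(\mathbf 0,\sigma^2\mathbf I_K)$ when $i=0$. When $i=1$, an independent spherically symmetric vector of squared length $M^2\mathsf b_K$ is added.

The likelihood ratio is a positive mixture of functions $\cosh(a\|\mathbf V^T\mathbf Z\|)$, so it increases with $\|\mathbf V^T\mathbf Z\|$. The Neyman–Pearson lemma, followed by $D\to\infty$, gives the stated bound, which is continuous in $\alpha_0$. □

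**Proof of Theorem 3.** We hide the signal behind a large random vector and add that vector to the subspace. The argument uses the fact that a Gaussian posterior has the same form under adaptive and fixed designs, as in average-case information-based complexity [14].

Identify $\mathbb R^{n-1}$ with $\mathbf e_n^\perp$. Let $\pi_L=\mathcal N(L^2\mathbf e_n,L^2\mathbf I_n)$ and $S_{\mathbf h}=S'+\operatorname{span}(\mathbf h)$.

*An ideal experiment.* Draw $\mathbf h\sim\pi_L$, and run the given procedure on the vector $\mathbf h+\mathbf x'$ and the subspace $S_{\mathbf h}$. If $\mathbf x'\in S'$, this is a null instance. In general, since $\mathbf h/L^2\to\mathbf e_n$ in probability,
$$\operatorname{dist}(\mathbf h+\mathbf x',S_{\mathbf h})=\operatorname{dist}(\mathbf x',S_{\mathbf h})\to\operatorname{dist}(\mathbf x',S')$$
in probability. The ideal experiment therefore satisfies both claimed bounds.

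*A non-adaptive simulation.* Draw $\mathbf X\sim\pi_L$, and run the adaptive design on the synthetic responses $y_i=\langle\mathbf a_i,\mathbf X\rangle+\tau\xi_i$. Let $\mathbf A$ be the resulting matrix, which is a function of $(\omega,\mathbf y)$. The likelihood is proportional to $\exp(-\|\mathbf y-\mathbf{AX}\|^2/2\tau^2)$. Hence
$$\mathbf X\mid(\omega,\mathbf y)\sim\mathcal N(\boldsymbol\mu,\mathbf C),\qquad\mathbf C^{-1}=L^{-2}\mathbf I+\tau^{-2}\mathbf A^T\mathbf A,$$
where $\boldsymbol\mu$ is a function of $(\omega,\mathbf y)$.

Now measure the actual signal with the rows of $\mathbf A$ projected onto $\mathbb R^{n-1}$. This design is non-adaptive. After adding a synthetic last coordinate of the signal noise, we hold
$$\mathbf y'=\mathbf{Av}+\tau\boldsymbol\xi',\qquad\mathbf v=\mathbf x'+\mathbf w,\qquad\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n).$$
Draw an independent $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and set
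$$\hat{\mathbf h}=\boldsymbol\mu-\mathbf C\big(\tau^{-2}\mathbf A^T\mathbf y'+\boldsymbol\zeta/L\big),\qquad\psi_L=\psi(\omega,\mathbf y,S_{\hat{\mathbf h}}).$$
The vector $\hat{\mathbf h}$ has a density, so $S_{\hat{\mathbf h}}$ has dimension r almost surely.

*Comparison.* Condition on $\mathbf v$. Replace $\boldsymbol\zeta$ by $\boldsymbol\zeta+\mathbf v/L$, at a cost of at most $\|\mathbf v\|/L$ in total variation. Then $\hat{\mathbf h}$ becomes
$$\boldsymbol\mu-\mathbf v-\mathbf C(\tau^{-1}\mathbf A^T\boldsymbol\xi'+\boldsymbol\zeta/L),$$
which is $\mathcal N(\boldsymbol\mu-\mathbf v,\mathbf C)$ given $(\omega,\mathbf y)$. The triple $(\omega,\mathbf y,\hat{\mathbf h})$ now has the law of $(\omega,\mathbf y,\mathbf X-\mathbf v)$.

In the ideal experiment the sensor measures $\mathbf h+\mathbf v$. So this is exactly the ideal experiment with $\pi_L$ shifted by $-\mathbf v$. Undoing the shift costs at most another $\|\mathbf v\|/L$. The two rejection probabilities differ by at most $2\mathbb E\|\mathbf v\|/L$, which tends to zero. □

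Theorem 4 needs three more lemmas. The first constrains the noise spectrum that remains after a random subspace is projected out. Its proof adapts the barrier method of [15], with random shifts as in [16]. An analogous barrier inequality for derivatives of polynomials appears in [17].

**Lemma 2.** *Let $\boldsymbol\Sigma\succ0$ be $m\times m$ with $\operatorname{tr}\boldsymbol\Sigma^{-1}\le1$. Let $\boldsymbol\Sigma_E$ be its compression to a uniformly random subspace E of codimension $p<m$. On a possibly enlarged probability space, there is a random $z\ge0$ such that almost surely*
$$\boldsymbol\Sigma_E\succ z\mathbf I\quad\text{and}\quad\operatorname{tr}(\boldsymbol\Sigma_E-z\mathbf I)^{-1}\le1,$$
*and $\mathbb E|z-p|\le13p^{2/3}$.*

*Proof.* For $p=0$ take $z=0$. Otherwise let $\epsilon=p^{-1/3}$, $E_0=\mathbb R^m$ and $z_0=0$. Suppose that $\mathbf H=(\boldsymbol\Sigma_{E_j}-z_j\mathbf I)^{-1}$ is positive definite with trace $\Psi_j\le1$. Draw a standard Gaussian vector $\mathbf g$ in $E_j$, and let $E_{j+1}=E_j\cap\mathbf g^\perp$. Define
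$$h_j=\|\mathbf H\|_F,\quad X_j=\frac{\mathbf g^T\mathbf H^2\mathbf g}{\mathbf g^T\mathbf{Hg}},\quad Z_j=\frac{\mathbf g^T\mathbf H^2\mathbf g}{h_j^2},\quad Y_j=\frac{Z_j}{\max(1,\mathbf g^T\mathbf{Hg})},$$
$$\Delta_j=\frac{(1-\epsilon)Y_j}{1+h_jY_j},\qquad z_{j+1}=z_j+\Delta_j.$$
Note that $h_j^2Y_j\le X_j$ and $\Delta_jh_j<1$.

By block inversion, $(\boldsymbol\Sigma_{E_{j+1}}-z_j\mathbf I)^{-1}$, extended by zero, equals $\mathbf H-\mathbf{Hgg}^T\mathbf H/(\mathbf g^T\mathbf{Hg})$. This matrix lies between $\mathbf 0$ and $\mathbf H$, so its Frobenius norm is at most $h_j$. Its trace is $\Psi_j-X_j$. The shift by $\Delta_j$ sends each eigenvalue $\lambda$ to $\lambda/(1-\Delta_j\lambda)$. Positivity is preserved, and
$$\Psi_{j+1}\le\Psi_j-X_j+\frac{\Delta_jh_j^2}{1-\Delta_jh_j}\le\Psi_j-X_j+(1-\epsilon)h_j^2Y_j\le\Psi_j-\epsilon X_j.$$
The construction can therefore continue for p steps, and $\sum_jX_j\le1/\epsilon$. Take $E=E_p$, which is uniformly distributed, and $z=z_p$.

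It remains to estimate z. Write $\mathbb E_j$ for expectation given the past at step j. By Cauchy–Schwarz,
$$\mathbb E_jX_j\ge\frac{(\mathbb E_j\mathbf g^T\mathbf H^2\mathbf g)^2}{\mathbb E_j[(\mathbf g^T\mathbf H^2\mathbf g)(\mathbf g^T\mathbf{Hg})]}=\frac{h_j^4}{h_j^2\Psi_j+2\operatorname{tr}\mathbf H^3}\ge\frac{h_j^2}3.$$
It follows that $\sum_j\mathbb Eh_j\le\sqrt{3p/\epsilon}$.

The variable $Z_j$ has conditional mean 1 and conditional variance at most 2. Hence $\mathbb E|\sum_jZ_j-p|\le\sqrt{2p}$. Moreover,
$$0\le Z_j-\frac{Y_j}{1+h_jY_j}\le Z_j(\mathbf g^T\mathbf{Hg}-1)_++h_jZ_j^2.$$
Since $\mathbf g^T\mathbf{Hg}$ has conditional mean at most 1 and variance $2h_j^2$, the right side has conditional mean at most $(\sqrt6+3)h_j\le6h_j$. Altogether,
$$\mathbb E|z-p|\le\epsilon p+\sqrt{2p}+6\sqrt{3p/\epsilon}\le13p^{2/3}.\qquad\square$$

Under this spectral constraint, an even allocation is best.

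**Lemma 3.** *Let $\nu(k)=c/(a+bk)$, where $c>0$, $a,b\ge0$ and $a+b>0$. If $k_1,\dots,k_d>0$ and $\sum_j1/k_j\le1$, then*
$$\max_t\sum_{j=1}^df_t(\nu(k_j))\le\max_{k\in[1,d]}kJ(\nu(k)).$$

*Proof.* The case $b=0$ is immediate, and $a=0$ follows by continuity. Assume $a,b>0$ and fix $t\in(0,1)$. Put $\varphi(u)=f_t(\nu(1/u))$, and let $c_s=(a+sc)/b$ for $s\in\{0,t,1\}$. Then
$$2\varphi(u)=\log(1+c_tu)-t\log(1+c_1u)-(1-t)\log(1+c_0u).$$
With $q=(u+1/c_t)^{-1}$ and $d_i=1/c_i-1/c_t$, we have $2\varphi''(u)=q^2G(q)$, where
$$G(q)=t(1+d_1q)^{-2}+(1-t)(1+d_0q)^{-2}-1.$$
The function G is convex on $[0,c_t]$ and $G(0)=0$. Since q decreases in u, once $\varphi''$ is nonpositive it remains so.

As $\varphi(u)=O(u^2)$ near zero, $\varphi(u)/u$ attains its maximum over $(0,1]$ at some $u_*$. If $u_*\ge1/d$, then $\sum_j\varphi(1/k_j)\le\varphi(u_*)/u_*$, and we take $k=1/u_*$.

Otherwise $u_*$ is an interior maximum, so $\varphi'(u_*)=\varphi(u_*)/u_*$ and $\varphi''(u_*)\le0$. Replace $\varphi$ on $[0,u_*]$ by its chord. The result $\hat\varphi$ is a concave nondecreasing majorant of $\varphi$. Jensen's inequality gives $\sum_j\varphi(1/k_j)\le d\hat\varphi(1/d)=d\varphi(1/d)$, and we take $k=d$. □

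The last lemma converts Chernoff information into a risk bound. It uses the classical tilting and normal approximation arguments [12, 18], in a form that is uniform in the variances.

**Lemma 4.** *Let $p_0,p_1$ be the densities of $\bigotimes_j\mathcal N(0,1)$ and $\bigotimes_j\mathcal N(0,1+\nu_j)$, for finitely many $\nu_j>0$. Put $\mathcal E=\frac12\int\min(p_0,p_1)$, $\mathcal C=\max_t\sum_jf_t(\nu_j)$ and $\nu_*=\max_j\nu_j$.*

*(a) $\mathcal E\ge\frac12\exp\big[-\mathcal C-\sqrt{8\mathcal C(1+\log(1+\nu_*))}\big]$.*

*(b) If $\nu_*\to0$ and $\mathcal C$ stays bounded, then $\mathcal E=\bar\Phi(\sqrt{2\mathcal C})+o(1)$.*

*Proof.* (a) Let $t\in(0,1)$ be the maximizer and put $q_j=\nu_j/(1+t\nu_j)$. Stationarity gives
$$\sum_jq_j=\sum_j\log(1+\nu_j). \tag{6}$$
Under the probability density $e^{\mathcal C}p_0^tp_1^{1-t}$, the variable $\ell=\log(p_1/p_0)$ therefore has mean zero. Its variance is $V=\frac12\sum_jq_j^2$. Since $\min(p_0,p_1)\ge p_0^tp_1^{1-t}e^{-|\ell|}$, Jensen's inequality gives $2\mathcal E\ge e^{-\mathcal C-\sqrt V}$.

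The inequality $\nu/(1+\nu/2)\le\log(1+\nu)$ and (6) imply $t\le1/2$. Using (6) again, together with $u-\log(1+u)\ge u^2/(2+2u)$, we get
$$\mathcal C=\tfrac12\sum_j\big[(1-t)q_j-\log(1+(1-t)q_j)\big]\ge\frac{V}{8(1+\max_jq_j)}.$$

Finally, $\log(1+\nu)-\nu/(1+t\nu)$ vanishes at zero, and its derivative has the sign of $t^2\nu-(1-2t)$. If it were negative at $\nu_*$, it would be negative on all of $(0,\nu_*]$, contradicting (6). So $\max_jq_j\le\log(1+\nu_*)$, which proves (a).

(b) Here $\mathcal C=(1+o(1))\sum_j\nu_j^2/16$. Pass to a subsequence on which $\mathcal C\to c$. The means of $\ell$ under $p_0$ and $p_1$ tend to $-4c$ and $4c$, and both variances tend to $8c$. If $c>0$, Lyapunov's theorem shows that both errors of the likelihood ratio test tend to $\bar\Phi(\sqrt{2c})$. If $c=0$, Pinsker's inequality gives $\mathcal E\to1/2$. □

**Proof of Theorem 4.**

*Step 1: one direction contributes little.* We claim that
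$$\log(1+\rho(1))=o(\Gamma)\ \text{ in case (a)},\qquad\rho(1)\to0\ \text{ in case (b)}. \tag{7}$$
For each fixed k, we eventually have $k\le K$, and $s(k)\le ks(1)$. Thus $\Gamma\ge kJ(\rho(1)/k)$. By (5), $\log(1+\rho(1))\le\log(4k)+4\Gamma/k$, which proves the first claim.

For the second, let $k_0=\min(\lfloor\kappa\rfloor,K)\to\infty$. Then $s(k_0)\le2s(1)$, so $k_0J(\rho(1)/2)\le\Gamma=O(1)$.

*Step 2: upper bounds.* Theorem 1 covers (a). In (b), a coin toss suffices when $\gamma=0$. If $\gamma>0$, let k maximize (4) and put $\rho=\rho(k)$. By (7), we have $\rho\to0$, $k\to\infty$ and $k\rho^2\to16\gamma$. Also $N\mathsf b_k/k\to1$ in probability, since it has mean 1 and variance at most $2/k$.

By Proposition 1, $(T_k/s(k)-k)/\sqrt{2k}$ converges in law to $\mathcal N(0,1)$ under $\mathcal H_0$. It converges to $\mathcal N(\sqrt{8\gamma},1)$ in the worst alternative, $\|\mathbf x_\perp\|=M$. On this scale the threshold of Theorem 1 tends to $\sqrt{2\gamma}$. Both errors therefore tend to $\bar\Phi(\sqrt{2\gamma})$.

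*Step 3: reduction to two Gaussian laws.* In this step all parameters are fixed. Take any procedure. If $\tau>0$, replace it by the non-adaptive procedures of Theorem 3 and set $(n',p)=(n-1,r-1)$. If $\tau=0$, replace it by the non-adaptive procedure of Theorem 2 and set $(n',p)=(n,r)$. In both cases $n'-p=N$ and $K':=m-p\le K+1$.

Fix $\varepsilon\in(0,1/2)$ and condition on the seed. The measurement matrix has a singular value decomposition $\mathbf O\boldsymbol\Lambda_0^{1/2}\mathbf B$, where $\mathbf B\in\mathbb R^{m\times n'}$ has orthonormal rows and $\operatorname{tr}\boldsymbol\Lambda_0\le m$. Let $\boldsymbol\Lambda=\boldsymbol\Lambda_0+\varepsilon\mathbf I$. The observations can be simulated from
$$\mathbf Y=\mathbf B(\mathbf x+\mathbf w)+\tau\boldsymbol\Lambda^{-1/2}\boldsymbol\xi$$
by multiplying by $\mathbf O\boldsymbol\Lambda_0^{1/2}$ and adding independent Gaussian noise. So we may assume that the test sees $\mathbf Y$.

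Let $\mathbf U\in\mathbb R^{n'\times p}$ be uniform with orthonormal columns, and let S be its range. Under hypothesis $i\in\{0,1\}$, take
$$\mathbf x=D\mathbf{Ug}+i\mathbf v,\qquad\mathbf v\sim\mathcal N(\mathbf 0,\theta\mathbf I_{n'}),\qquad\theta=(1+\varepsilon)M^2/N,$$
with $\mathbf g$ standard Gaussian and $\mathbf U,\mathbf g,\mathbf v$ independent.

Apply Lemma 1 with $\mathbf Z=\mathbf B(i\mathbf v+\mathbf w)+\tau\boldsymbol\Lambda^{-1/2}\boldsymbol\xi$. Because $\boldsymbol\Lambda\succeq\varepsilon\mathbf I$, the approximation error tends to zero as $D\to\infty$, uniformly over designs. The test becomes a function $\tilde\psi$ of $\mathbf U$ and $\mathbf V^T\mathbf Z$, where
$$\mathbf V^T\mathbf Z\mid\mathbf U\sim\mathcal N\big(\mathbf 0,\ (\sigma^2+i\theta)\mathbf I_{K'}+\tau^2\mathbf V^T\boldsymbol\Lambda^{-1}\mathbf V\big). \tag{8}$$
Let $\mathcal E$ be the equal-prior Bayes risk between the two laws in (8), given $\mathbf U$. Let $\mathcal E_*$ be the infimum of $\mathbb E\mathcal E$ over designs.

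We must also account for the separation in (1). Let $\mathcal G=\{\operatorname{dist}(\mathbf v,S)>M\}$. Then
$$\mathbb P(\mathcal G^c)=\mathbb P((1+\varepsilon)\chi^2_N\le N)\le e^{-c_\varepsilon N}$$
for some $c_\varepsilon>0$. The event $\mathcal G$ contains the event that the projection of $\mathbf v$ onto $S^\perp\cap\operatorname{range}(\mathbf B^T\mathbf V)^\perp$ is longer than M. This smaller event is independent of $(\mathbf U,\mathbf V^T\mathbf Z)$, and has probability $P_\varepsilon=\mathbb P((1+\varepsilon)\chi^2_{N-K'}>N)$. Consequently,
$$\tfrac12\mathbb E_0\tilde\psi+\tfrac12\mathbb E_1[(1-\tilde\psi)\mathbf 1_{\mathcal G}]\ge\max\{\mathcal E_*-e^{-c_\varepsilon N},\ P_\varepsilon\mathcal E_*\}.$$

Average over the seed and undo the approximation of Lemma 1. If $\tau>0$, let $L\to\infty$ with D fixed, using Theorem 3 and the reverse Fatou lemma. Then let $D\to\infty$. We obtain
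$$R^*(M)\ge\max\{\mathcal E_*-e^{-c_\varepsilon N},\ P_\varepsilon\mathcal E_*\}. \tag{9}$$

*Step 4: the Chernoff information of (8).* The range of $\mathbf V$ is a uniform subspace of codimension p in $\mathbb R^m$. Apply Lemma 2 to $\boldsymbol\Sigma=(1+\varepsilon)m\boldsymbol\Lambda^{-1}$. The eigenvalues of $\mathbf V^T\boldsymbol\Sigma\mathbf V$ are then $z+k_j$, $j\le K'$, with $k_j>0$ and $\sum_j1/k_j\le1$.

After whitening, (8) is the pair in Lemma 4, with
$$\nu_j\le\nu(k_j),\qquad\nu(k):=\frac{(1+\varepsilon)^2M^2/N}{\sigma^2+\tau^2(z+k)/m}.$$
By Lemma 3, $\mathcal C\le\max_{k\in[1,K']}kJ(\nu(k))$.

By Markov's inequality, there is a constant $k_\varepsilon\ge1/\varepsilon$, depending only on $\varepsilon$, such that with probability at least $1-\varepsilon$,
$$z\ge p-13p^{2/3}/\varepsilon\ge(1-\varepsilon)r-\varepsilon k_\varepsilon.$$
Work on this event, and put $\lambda=(1+\varepsilon)^2/(1-\varepsilon)$.

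If $k\ge k_\varepsilon$, then $z+k\ge(1-\varepsilon)(r+k)$, so $\nu(k)\le\lambda\rho(k)$. If also $k\le K'$, the integer $\lceil k\rceil-1$ lies in $[1,K]$ and in $[(1-\varepsilon)k,k]$. Hence (5) gives $kJ(\nu(k))\le\lambda^2\Gamma/(1-\varepsilon)$.

For every $k\ge1$ we have $\nu(k)\le k_\varepsilon\nu(k_\varepsilon)\le k_\varepsilon\lambda\rho(1)$. With (5), this controls the remaining range $k<k_\varepsilon$. Thus, for every design, with probability at least $1-\varepsilon$,
$$\mathcal C\le\frac{\lambda^2}{1-\varepsilon}\Gamma+k_\varepsilon^3\lambda^2\log(1+\rho(1)),\qquad\nu_*\le k_\varepsilon\lambda\rho(1). \tag{10}$$

*Step 5: passing to the limit.* In case (a), (7), (10) and Lemma 4(a) give
$$\mathcal E_*\ge\exp\Big[-\Big(\frac{\lambda^2}{1-\varepsilon}+o(1)\Big)\Gamma\Big].$$
Every subsequence has a further subsequence on which $\Gamma=o(N)$ or $K=o(N)$. In the first case $e^{-c_\varepsilon N}=o(\mathcal E_*)$, and in the second $P_\varepsilon\to1$. Either way, (9) yields
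$$\limsup\frac{-\log R^*(M)}{\Gamma}\le\frac{\lambda^2}{1-\varepsilon}.$$

In case (b), $N>K\to\infty$. So (7), (9), (10) and Lemma 4(b) give
$$\liminf R^*(M)\ge(1-\varepsilon)\,\bar\Phi\Big(\sqrt{2\lambda^2\gamma/(1-\varepsilon)}\Big).$$
Letting $\varepsilon\to0$ completes both cases. □

**Proof of Corollary 1.** Fix $c>0$ and take $M^2=cN\min_ks(k)/\sqrt k$. With $k_0$ as in Step 1, $\rho(1)\le2c/\sqrt{k_0}\to0$. Hence
$$\Gamma=(1+o(1))\max_k\frac{k\rho(k)^2}{16}\to\frac{c^2}{16},$$
and Theorem 4(b) gives $R^*(M)\to\bar\Phi(c/\sqrt8)$. The first assertion follows because $R^*$ is nonincreasing in M. The minimum of $s(k)/\sqrt k$ is at $k=K$ when $\tau=0$, and at $k=r$ when $\sigma=0$ and $m\ge2r$. □
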